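# Treatment Effect Modifier Discovery with Slowly Converging Nuisance Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effect modifiers can be sought in high dimensions by testing one variable importance parameter per covariate and controlling the false discovery rate. Current guarantees for these tests require the second-order error $\rho$ of the nuisance estimators to be $o(n^{-1/2})$. For a single parameter, this requirement cannot be weakened without further structure. We show that discovery needs much less. If $s$ of $p$ weakly correlated, sub-Gaussian covariates are detectable modifiers, the Benjamini–Hochberg procedure keeps its error control and its power whenever $n\rho^2\log(1/\rho)=o\{s\log(p/s)\}$. We compute its exact worst-case false discovery proportion at this boundary. For independent Gaussian covariates, we also find the best power of any valid procedure against equal effects, and the minimax number of misclassified covariates, both with sharp constants. For arbitrarily correlated Gaussian covariates, we determine which groups of findings nuisance error can explain away. In some problems no individual hypothesis can be tested with power above its level, and yet almost every modifier can be discovered.

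## 1 Introduction

Learning which patient characteristics alter the effect of a treatment is a basic task of precision medicine, and the candidates often outnumber the patients. Boileau, Leng, Hejazi, van der Laan and Dudoit (2023) approach it through treatment effect modifier variable importance parameters (TEM-VIPs). Each is the slope of a conditional treatment effect, absolute or relative, on one covariate. They estimate all $p$ slopes with shared nuisance fits and pass the Wald statistics to the procedure of Benjamini and Hochberg (1995), henceforth BH.

Their theory treats one slope at a time. It requires the product of the propensity score and outcome regression errors to be $o(n^{-1/2})$. For relative effects, the squared outcome regression error must be this small too, even in a randomized trial. Such rates are hardest to achieve when modifiers are numerous, because the outcome regression is then complex.

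For one average effect, the product rate cannot be improved if nothing is known about the fits except their accuracy (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Kramer et al. (2026) give bounds of this kind for estimating the means of many treatments. Simultaneous confidence regions require slightly faster rates (Belloni et al., 2018). Recent relaxations use additional information about the nuisance errors or the learners (Chernozhukov and Shi, 2026; Gu et al., 2026), or use randomization to remove the remainder of an additive contrast (Nakamura and Emoto, 2026).

The output of a modifier analysis, however, is a list that is allowed to contain some mistakes. *How accurate must the nuisance fits be for that list to be reliable?*

We answer this question. The $p$ biases are the projections of a single function on the covariates, so they cannot all be large. If the second-order error is $\rho$, the bias vector lies in an ellipsoid of radius about $\rho\sqrt{2\log(1/\rho)}$, whatever the dimension. For Gaussian covariates, no method can detect a shift within this ellipsoid. A list of $s$ discoveries therefore tolerates an error roughly $\sqrt s$ times larger than a single test does.

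Several ingredients have precedents. Javanmard and Montanari (2013) weakened the sample size requirement of the debiased LASSO by showing that its bias affects few coordinates. Fogarty and Small (2016) used the fact that one hidden confounder cannot be least favorable for every outcome. Chen et al. (2025) studied BH when an adversary alters a limited number of $p$-values. Our bias bound is a form of the level-one inequality (Talagrand, 1996; O'Donnell, 2014). Our mixtures adapt those of Robins et al. (2009) and Jin and Syrgkanis (2025), and our second-moment analysis of BH is in the spirit of Liu and Shao (2014). To our knowledge, the resulting thresholds and their constants are new.

Section 2 describes the possible biases. Section 3 analyzes BH, Section 4 treats arbitrary procedures, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Nuisance Error Across Many Covariates

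### 2.1 Problem Setting

We observe $n$ independent copies of $(W,A,Y)\sim P$, where $W\in\mathbb R^p$, $A\in\{0,1\}$ and $Y\in[0,1]$. Each covariate has mean zero and variance one. Write
$$g_a(w)=P(A=a\mid W=w),\qquad Q_a(w)=\mathbb E[Y\mid A=a,W=w],\qquad H=\frac{2A-1}{g_A(W)}.$$
The vector of TEM-VIPs is $\Theta(P)=\mathbb E[Wf(W)]$, with $f=Q_1-Q_0$ for the absolute parameter and $f=\log(Q_1/Q_0)$ for the relative one. Every result below applies to both.

Covariate $j$ is a *modifier* if $\Theta_j\ne0$ and *null* otherwise. The false discovery proportion (FDP) of a list is its fraction of nulls, taken to be zero for an empty list. The false discovery rate (FDR) is the expected FDP. *Power* is the expected fraction of modifiers reported. The target FDR is a fixed $q\in(0,1)$.

The fits $\hat g$ and $\hat Q$ come from an independent sample, and we condition on them. They determine $\hat f$ and $\hat H$. We assume the following throughout.

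**(A1)** *Bounded nuisance parameters: For a fixed $\epsilon\in(0,1/4]$, the fits take values in $[\epsilon,1-\epsilon]$, and $g$ and $Q$ take values in $[\epsilon/2,1-\epsilon/2]$.*

The absolute and relative pseudo-outcomes are, respectively,
$$\xi=\hat f+\hat H(Y-\hat Q_A)\qquad\text{and}\qquad \xi=\hat f+\hat H(Y/\hat Q_A-1).$$
Put $\Theta_n=n^{-1}\sum_iW_i\xi_i$. The one-step estimator and Wald statistic of Boileau et al. (2023) are
$$\Theta_j^{\rm OS}=\frac{\sum_iW_{ij}\xi_i}{\sum_iW_{ij}^2},\qquad T_j=\frac{\sqrt n\,\Theta_{n,j}}{\hat v_j},\qquad \hat v_j^2=\frac1n\sum_iW_{ij}^2\big(\xi_i-\Theta_j^{\rm OS}W_{ij}\big)^2.$$
With $b(W)=\mathbb E[\xi\mid W]-f(W)$, the bias of $\Theta_n$ is $\beta=\mathbb E[Wb(W)]$. Fix $M=M(\epsilon)\ge1$ such that $|\xi|,|b|\le M$.

Let $u_a=Q_a/\hat Q_a-1$ and $\psi(u)=u-\log(1+u)$. Using $L_2(P)$ norms, define the second-order error
$$\operatorname{err}(P)=\begin{cases}\|\hat H-H\|\,\|\hat Q_A-Q_A\|&\text{(absolute)},\\[2pt] \|\hat H-H\|\,\|u_A\|+\mathbb E\psi(u_1)+\mathbb E\psi(u_0)&\text{(relative)}.\end{cases}$$
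Under A1, the rate conditions of Boileau et al. (2023) amount to $\operatorname{err}(P)=o(n^{-1/2})$.

The model $\mathcal M(\rho)$ consists of the laws with a given covariate distribution that satisfy A1 and $\operatorname{err}(P)\le\rho$. Procedures may be randomized and may use the fits, $\rho$ and the covariate distribution. We take $0<\rho\le m\equiv\epsilon^6/16$. Asymptotic statements concern arbitrary sequences of fits and laws with $n\to\infty$ and $\rho\to0$.

### 2.2 The Set of Possible Biases

Let $P^\circ$ be the law with binary outcome whose nuisance parameters equal the fits, and let $\Theta^\circ=\Theta(P^\circ)$. Call $v\in\mathbb R^p$ *invisible* if $(P^\circ)^n$ is a total variation limit of finite mixtures of laws $P^n$, where each $P\in\mathcal M(\rho)$ has a binary outcome and $\Theta(P)=\Theta^\circ-v$. For an invisible $v$ and any bounded function $\mathcal L$ of a procedure's output,
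$$\sup_P\mathbb E_P\mathcal L\ \ge\ \mathbb E_{P^\circ}\mathcal L,\tag{1}$$
where the supremum is over those laws $P$.

**(A2)** *Sub-Gaussian covariates: $\mathbb Ee^{x^\top W}\le e^{x^\top\Sigma x/2}$ for all $x\in\mathbb R^p$, where $\Sigma$ is positive definite with diagonal bounded by a constant.*

For Gaussian covariates, we take $\Sigma$ to be the covariance matrix. Define
$$\mathcal B(c)=\{\mathbb E[Wh(W)]:|h|\le c,\ \mathbb E|h|\le\rho\},\qquad \mathcal E=\{v:v^\top\Sigma^{-1}v\le1\}.$$
With $\Phi$ the standard normal distribution function, put
$$r_+=\rho\sqrt{2\log(2M/\rho)},\qquad r_-=\rho\,\Phi^{-1}\Big(1-\frac{\rho}{2m}\Big).$$
Both radii are asymptotic to $r\equiv\rho\sqrt{2\log(1/\rho)}$.

**Theorem 1.**

*(a) For every $P\in\mathcal M(\rho)$, $\beta\in\mathcal B(M)$. If the law of $W$ is atomless, every vector in $\mathcal B(m)$ is invisible. For the relative parameter, this remains true when $g=\hat g$ is known.*

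*(b) Under A2, $\mathcal B(M)\subseteq r_+\mathcal E$. If $W\sim N(0,\Sigma)$, then $r_-\mathcal E\subseteq\mathcal B(m)$.*

When $W\sim N(0,I)$, a single coordinate can carry a bias of about $r$, but the whole vector has Euclidean norm at most about $r$. Nuisance error can therefore imitate only about $r^2/\theta^2$ modifiers of size $\theta$. By the last sentence of (a), all of our lower bounds for the relative parameter hold in randomized trials.

**Remark 1.** Without A2, the Cauchy–Schwarz inequality gives the radius $\sqrt{M\rho}$, with $\Sigma=\operatorname{Cov}(W)$. Bounded, uncorrelated covariates can attain this order. Take independent fair signs $x_1,\dots,x_d$ and an independent, bounded, continuous $U>0$ with $\mathbb EU^2=1$. Let $W_S=U\prod_{i\in S}x_i$ for nonempty $S$. The function $h=m\mathbf 1\{x_1=\dots=x_l=1\}$ has $\mathbb E|h|=m2^{-l}\equiv\rho$ and shifts $2^l-1$ coordinates by $\rho\,\mathbb EU$. Thus the correlation matrix alone does not determine the tolerance for nuisance error.

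## 3 The Benjamini–Hochberg Procedure

Apply BH at level $q$ to the two-sided normal $p$-values of $T_1,\dots,T_p$. Let $R$ be the number of discoveries and $V$ the number of false ones. Write $\sigma_j^2=\operatorname{Var}(W_j\xi)$, and let $\Lambda\ge1$ be the largest eigenvalue of $\Sigma$.

**(A3)** *Regular statistics: $\log p=n^{o(1)}$ and $\liminf_n\min_j\sigma_j\ge\sigma>0$.*

**(A4)** *Sparsity: There are $s$ modifiers, with $\Lambda=o(s)$ and $s=o(p)$.*

**Theorem 2.** *Assume A2–A4, let $P\in\mathcal M(\rho)$, and suppose that*
$$\frac{n\Lambda\,\rho^2\log(1/\rho)}{\sigma^2\,s\log(p/s)}\longrightarrow\kappa\in[0,\infty).$$

*(a) $V\le qR+\kappa s+o_P(s)$. In particular, if BH finds $s-o_P(s)$ modifiers, then*
$$\mathrm{FDP}\le\frac{q+\kappa}{1+\kappa}+o_P(1).$$

*(b) Suppose that $\kappa=0$ and that, for a fixed $\eta>0$, every modifier has $|\Theta_j|\ge(1+\eta)\sigma_j\sqrt{2\log(p/s)/n}$. Then the power tends to one and $\mathrm{FDP}\le q+o_P(1)$.*

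*(c) Let $W\sim N(0,I)$, $s\log(p/s)=o(n)$ and $\kappa>0$. Take $\sigma=1$ for the absolute parameter and $\sigma=2$ for the relative one. There are fits and laws satisfying the assumptions under which the power tends to one and the FDP tends to $(q+\kappa)/(1+\kappa)$ in probability.*

The signal strength in (b) is the usual boundary for unbiased Gaussian statistics (Arias-Castro and Chen, 2017). BH needs no modification to reach it, and no knowledge of $\rho$.

Suppose that $\Lambda$ is bounded and that $p/s\ge n^c$ for some $c>0$. Then $\kappa=0$ whenever
$$\rho=o\big(\sqrt{s/n}\big).$$
The familiar rate $o(n^{-1/4})$ for each nuisance estimator becomes $o\{(s/n)^{1/4}\}$. For example, let both errors be of order $\sqrt{s\log p/n}$, as is typical of sparse regression. The classical condition requires $s=o(\sqrt n/\log p)$, whereas $s=o(n/\log^2p)$ suffices here.

**Remark 2.** For bounded covariates, parts (a) and (b) hold without A2. One takes $\Sigma=\operatorname{Cov}(W)$ and replaces $\rho^2\log(1/\rho)$ by $M\rho/2$. This follows from Remark 1, since the proof uses A2 only through the marginal tails of $W$, the bound $\operatorname{Cov}(W)\preceq\Lambda I$, and the bound on $\|\beta\|_2$.

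## 4 Optimal Discovery Procedures

The guarantee for BH relies on there being many true discoveries. We next consider procedures that are valid throughout $\mathcal M(\rho)$, including at laws with no modifiers. Sampling error enters through
$$\tau=M\sqrt{32\log(10np^2)/n}.$$

### 4.1 Independent Covariates

Consider the following *budget procedure*.

1. Compute $y_j=(|\Theta_{n,j}|-\tau)_+$. Let $d$ be the number of positive values, and let $J_k$ index the $k$ largest, for $1\le k\le d$. If $d=0$, report nothing.
2. Let $e_k$ be the largest size of a set $S\subseteq J_k$ with $\sum_{j\in S}y_j^2\le r_+^2$.
3. If some $k$ has $e_k\le qk$, report $J_k$ for the largest such $k$. Otherwise, report $J_d$ with probability $qd/e_d$, and nothing with the remaining probability.

**Theorem 3.** *Let $W\sim N(0,I)$.*

*(a) The budget procedure has $\mathrm{FDR}\le q+1/(np)$ throughout $\mathcal M(\rho)$. If $\theta\ge8\tau$ and $s\theta^2/r^2\to\infty$, its power tends to one uniformly over the laws with $s$ modifiers, each of magnitude at least $\theta$.*

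*(b) Suppose that $\Theta^\circ$ has $s\to\infty$ nonzero coordinates, each of magnitude $\theta$, and that $s\theta^2/r^2\to\gamma\in[0,\infty)$. Every procedure with $\mathrm{FDR}\le q+o(1)$ uniformly over $\mathcal M(\rho)$ has power at $P^\circ$ at most*
$$\min\{1,\ q\max(1,\gamma)\}+o(1).$$
*If $\tau=o(\theta)$, the budget procedure attains this bound.*

The bound in (b) applies even though the fits are exactly right at $P^\circ$. It is the cost of being unable to verify them.

Single tests behave very differently. If $\theta\le r_-$, then (1) shows that every test of $\Theta_j=0$ with level $\alpha$ over $\mathcal M(\rho)$ has power at most $\alpha$ at $P^\circ$. For instance, take
$$p=n,\qquad \rho=n^{-1/3},\qquad \theta=n^{-2/5},\qquad s=\lceil n^{1/5}\rceil.$$
No individual modifier can be established. Nevertheless, the budget procedure reports all but a vanishing fraction of them while controlling the FDR.

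The same radius determines the worst-case number of errors.

**Theorem 4.** *Let $W\sim N(0,I)$, $\tau=o(\theta)$, $\theta=o(r)$ and $r^2/\theta^2=o(p)$. Then*
$$\inf_{\hat S}\ \sup\ \mathbb E_P\big|\hat S\,\triangle\,\{j:\Theta_j\ne0\}\big|=(4+o(1))\,\frac{\rho^2\log(1/\rho)}{\theta^2}.$$
*The infimum is over selection procedures. The supremum is over fits satisfying A1 and over laws in $\mathcal M(\rho)$ whose modifiers all have magnitude at least $\theta$.*

Since $\theta=o(r)$, a coordinatewise bias bound would leave all $p$ classifications in doubt. The minimax number of errors does not depend on $p$.

### 4.2 Arbitrarily Correlated Covariates

For index sets $S$ and $J$, define
$$\|x\|_S=(x_S^\top\Sigma_{SS}^{-1}x_S)^{1/2},\qquad \nu(J;x,t)=\max\{|S|:S\subseteq J,\ \|x\|_S\le t\},$$
with $\|x\|_\emptyset=0$. Let $V(J)$ be the number of nulls in $J$. As in Goeman and Solari (2011), we bound $V(J)$ for all lists at once, so that the list may be chosen after seeing the data.

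**Theorem 5.**

*(a) Assume A2, and put $\hat V(J)=\nu(J;\Theta_n,r_++\tau\sqrt{|J|})$. For every $P\in\mathcal M(\rho)$, with probability at least $1-1/(np)$, all $J$ satisfy*
$$V(J)\le\hat V(J)\le\nu\big(J;\Theta+\beta,\ r_++2\tau\sqrt{|J|}\big).$$

*(b) Let $W\sim N(0,\Sigma)$ and fix $J$. If a statistic $\tilde V$ satisfies $P\{V(J)\le\tilde V\}\ge1-\alpha$ throughout $\mathcal M(\rho)$, then*
$$P^\circ\{\tilde V\ge\nu(J;\Theta^\circ,r_-)\}\ge1-\alpha.$$

At $P^\circ$ we have $\beta=0$, so the two bounds differ only in their radii. The ratio of the radii tends to one if $|J|\tau^2=o(r^2)$. No bound on the eigenvalues of $\Sigma$ is needed.

For Gaussian covariates, $\|\Theta\|_S^2$ is the variance of $f(W)$ explained by linear regression on $W_S$. To first order, then, nuisance error can explain away a group of findings exactly when they jointly account for less than $2\rho^2\log(1/\rho)$ of this variance. Many near-copies of one finding offer little more protection than the finding alone.

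## 5 Discussion

The nuisance accuracy required for modifier discovery depends on the combined strength of the modifiers. This helps most when effects are numerous and individually small, which is also when fast nuisance rates are least plausible.

Our upper bounds use the form of the pseudo-outcome only through $|\xi|,|b|\le M$ and $\mathbb E|b|\le\rho$. They therefore cover any TEM-VIP with these properties, including time-to-event versions. We have proved matching lower bounds only for uncensored outcomes, and sharp constants only for Gaussian covariates. The constants are approached at logarithmic speed, and we have not studied finite-sample performance numerically. The analysis uses an independent training sample. The procedures of Section 4 also need a bound on $\rho$, which can be treated as a sensitivity parameter, and Theorem 5 takes $\Sigma$ as known.

## Appendix

### Theorem 1

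*Proof.* (a) Conditioning on $W$ gives, for the absolute and relative parameters respectively,
$$b=\mathbb E[(\hat H-H)(Q_A-\hat Q_A)\mid W],\qquad b=\mathbb E[(\hat H-H)u_A\mid W]+\psi(u_1)-\psi(u_0).$$
Since $\psi\ge0$, we have $\mathbb E|b|\le\operatorname{err}(P)\le\rho$. Hence $\beta\in\mathcal B(M)$.

Now fix $h$ with $|h|\le m$ and $\mathbb E|h|\le\rho$. For each $w$ and each sign $\lambda=\pm1$, we construct a conditional law of the binary pair $(A,Y)$. Its effect $f^\lambda(w)$ and an associated number $e^\lambda(w)$ will have three properties.

1. The two conditional laws average to that of $P^\circ$.
2. $(f^++f^-)/2=\hat f-h$ and $(e^++e^-)/2=|h|$.
3. Any measurable choice $\lambda(w)$ gives a law satisfying A1 with $\operatorname{err}=\mathbb E\,e^{\lambda(W)}(W)$.

*Relative parameter.* Let $a=1$ if $h\ge0$ and $a=0$ otherwise. Put $\delta=(1-e^{-2|h|})^{1/2}\le\epsilon/2$ and $Q_a^\lambda=\hat Q_a(1+\lambda\delta)$. Leave the other arm and the propensity score unchanged, and set $e^\lambda=\psi(\lambda\delta)$. The three properties follow from $\frac12\log(1-\delta^2)=-|h|$.

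*Absolute parameter.* Let $\delta\in[0,\min_a\hat g_a)$ solve
$$\sum_{a=0}^1\frac{\delta^2}{\hat g_a(\hat g_a^2-\delta^2)}=|h|.\tag{2}$$
The left side increases continuously from zero to infinity and is at least $\delta^2$. The solution is thus unique, and $\delta\le\sqrt m=\epsilon^3/4$. Put
$$g_a^\lambda=\hat g_a+(2a-1)\lambda\delta,\qquad Q_a^\lambda=\hat Q_a+\operatorname{sgn}(h)\frac{\lambda\delta}{\hat g_ag_a^\lambda},\qquad e^\lambda=\sum_a\frac{\delta^2}{\hat g_a^2g_a^\lambda}.$$
Both perturbations are at most $\epsilon/2$, so A1 holds. The quantities $g_a^\lambda$ and $g_a^\lambda Q_a^\lambda$ are affine in $\lambda$, which gives property 1. On arm $a$,
$$|\hat H-H|=\delta/(\hat g_ag_a^\lambda)=|Q_a^\lambda-\hat Q_a|,$$
which gives property 3. Over $x=\pm\delta$, the averages of $1/(g+x)$ and $x/(g+x)$ are $g/(g^2-\delta^2)$ and $-\delta^2/(g^2-\delta^2)$. Together with (2), this gives property 2.

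*Mixing.* Partition the covariate space into $N$ cells of equal probability. By Lyapunov's convexity theorem, each cell splits into two parts over which the vector function $(W(f^+-f^-),\,e^+-e^-)$ has equal integrals. For $\omega\in\{\pm1\}^N$, let $P_\omega$ use the sign $\omega_l$ on the first part of cell $l$ and $-\omega_l$ on the second. Properties 2 and 3 give, exactly,
$$\Theta(P_\omega)=\Theta^\circ-\mathbb E[Wh],\qquad \operatorname{err}(P_\omega)=\mathbb E|h|\le\rho.$$
Draw $\omega$ uniformly. If the $n$ covariate vectors fall in distinct cells, their signs are independent and uniform. By property 1, the treatments and outcomes then have the same conditional law as under $P^\circ$. The mixture is therefore within $n^2/N$ of $(P^\circ)^n$ in total variation. Let $N\to\infty$.

(b) Let $X=x^\top W$ with $x^\top\Sigma x=1$. Suppose that $|h|\le M$ and $0<\rho'=\mathbb E|h|\le\rho$. Jensen's inequality for the probability measure $|h|\,dP/\rho'$ gives, for $t>0$,
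$$\exp\big(t\,\mathbb E|Xh|/\rho'\big)\le(M/\rho')\,\mathbb Ee^{t|X|}\le(2M/\rho')e^{t^2/2}.$$
Optimizing over $t$ yields $\mathbb E|Xh|\le\rho'\sqrt{2\log(2M/\rho')}$. This expression increases in $\rho'$ on $(0,M]$, so it is at most $r_+$. Taking the supremum over $x$ proves the first inclusion.

For Gaussian $W$, take $h=m\operatorname{sgn}(X)\mathbf 1\{|X|>r_-/\rho\}$. Then $\mathbb E|h|=\rho$ and $\mathbb E[Wh]=\Sigma x\,\mathbb E[Xh]$, where $\mathbb E[Xh]\ge r_-$. The vectors $\Sigma x$ cover the boundary of $\mathcal E$, and $h$ may be scaled down. This proves the second inclusion. ∎

### Fits used in the lower bounds

Let $W\sim N(0,I)$. Given an index set $J$ and a number $\theta$, take $\hat g_1=\hat Q_0=1/2$ and choose $\hat Q_1$ so that
$$\hat f=\theta\sqrt{\pi|J|/2}\ \operatorname{sgn}\Big(\sum_{j\in J}W_j\Big).\tag{3}$$
Then $\Theta^\circ=\theta\mathbf 1_J$. If $|J|\theta^2\to0$, these fits eventually satisfy A1. For binary outcomes, $|\xi|$ then converges uniformly to $1$ in the absolute case and to $2$ in the relative case.

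### Theorem 2

Let $G(t,\mu)=\Pr\{|N(\mu,1)|\ge t\}$. For $1\le k\le p$, define $t_k$ by $pG(t_k,0)=qk$. BH reports $\{j:|T_j|\ge t_R\}$, where $R$ is the largest integer $k$ for which at least $k$ of the $|T_j|$ reach $t_k$. Put
$$\mu_j=\frac{\sqrt n(\Theta_j+\beta_j)}{\sigma_j},\qquad N_J(t)=\#\{j\in J:|T_j|\ge t\},\qquad \bar N_J(t)=\sum_{j\in J}G(t,\mu_j).$$

**Lemma 1.** *Under A2 and A3, there are a constant $C$ and events $\mathcal G_n$ with probability tending to one such that, for large $n$, all $J$ and all $t\in[t_p,t_1]$,*
$$\mathbb E\big[\{N_J(t)-\bar N_J(t)\}^2\mathbf 1_{\mathcal G_n}\big]\le C\big\{\Lambda\bar N_J(t)+n^{-1/4}\bar N_J(t)^2+1\big\}.$$

*Proof.* Let $\Delta=n^{-1/3}$ and $L=C_0\sqrt{\log(np)}=n^{o(1)}$. Set $X_{ij}=W_{ij}\xi_i\mathbf 1\{|W_{ij}|\le L\}$. For large $C_0$, we have $t_1\le L$, and no term is truncated with probability tending to one. Truncation changes each mean and covariance by $O\{(np)^{-2}\}$.

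Write $\tilde\sigma_j^2=\operatorname{Var}(X_{1j})$ and
$$Z_j=\mu_j+\frac{1}{\tilde\sigma_j\sqrt n}\sum_i(X_{ij}-\mathbb EX_{ij}).$$
The $Z_j$ have unit variances. Since $\operatorname{Cov}(W\xi)\preceq M^2\Sigma$, their correlation matrix $K$ has norm $O(\Lambda)$.

*Studentization.* Let $\mathcal G_n$ be the event that no term is truncated and that, for every $j$, the sample means of $X_{ij}$, $X_{ij}^2$ and $W_{ij}^2$ are within $n^{-1/2+o(1)}$ of their expectations. Hoeffding's inequality, applied to the truncated variables, gives $P(\mathcal G_n)\to1$.

On $\mathcal G_n$, we have $\sqrt n\Theta_{n,j}/\tilde\sigma_j=Z_j+O(n^{-3/2})$. By the triangle inequality, $\hat v_j$ differs from the sample standard deviation of the $X_{ij}$ by at most $(1+2L^2)|\Theta_{n,j}|$. Thus
$$|\hat v_j/\tilde\sigma_j-1|\le n^{-1/2+o(1)}(1+|Z_j|).$$
For $0\le t\le L$ and large $n$, it follows that
$$|Z_j|\ge t+\Delta\ \Longrightarrow\ |T_j|\ge t\ \Longrightarrow\ |Z_j|\ge t-\Delta.\tag{4}$$

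*Gaussian counts.* Let $\tilde Z\sim N(\mu,K)$. Expand $\mathbf 1\{|\tilde Z_j|\ge x\}$ in orthonormal Hermite polynomials of $\tilde Z_j-\mu_j$. Let $c_d$ be the vector of degree-$d$ coefficients, set to zero outside $J$. The count over $J$ has variance $\sum_{d\ge1}c_d^\top K^{\circ d}c_d$, where $K^{\circ d}$ is the entrywise power. Entrywise multiplication by a correlation matrix does not increase the operator norm. The variance is therefore at most $\|K\|\bar N_J(x)$.

*Comparison.* We use Zaitsev's coupling, as stated by Berthet and Mason (2006, inequality (1.1)). A sum of independent centered vectors in $\mathbb R^2$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\Delta$ with probability at most $C_1e^{-C_2\Delta/B}$. The constants are universal.

For each pair $(Z_j,Z_k)$ we have $B=O(L/\sqrt n)$, so this probability is eventually below $p^{-2}$. The count $N^Z(x)=\#\{j\in J:|Z_j|\ge x\}$ thus satisfies
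$$\mathbb EN^Z(x)\ge\bar N_J(x+\Delta)-p^{-1},$$
$$\mathbb EN^Z(x)^2\le\bar N_J(x-\Delta)^2+\|K\|\bar N_J(x-\Delta)+1.$$
The normal hazard at $y$ is at most $1+y_+$, so $-\partial_xG(x,\mu)\le2(1+x)G(x,\mu)$ for $x\ge0$. Changing $t$ by at most $2\Delta$ therefore multiplies $\bar N_J(t)$ by $1+O(n^{-1/4})$. Expanding the square gives the stated bound for both $N^Z(t\pm\Delta)-\bar N_J(t)$, and (4) completes the proof. ∎

*Proof of Theorem 2.* We first record two inequalities, both uniform in $\mu$:
$$G(t,\mu)\le G(t,0)+\mu^2,\qquad G(t,\mu)\le G(t,0)+(1+o(1))\frac{\mu^2}{t^2}\quad(t\to\infty).\tag{5}$$
Indeed, $G$ is even in $\mu$. With $\varphi$ the normal density,
$$\partial_\mu^2G=(t-\mu)\varphi(t-\mu)+(t+\mu)\varphi(t+\mu).$$
This is at most one, which proves the first inequality. For large $t$, it is at most $t^{-2}$ on $|\mu|\le t-\sqrt t$. Outside that range, $G\le1\le\mu^2/(t-\sqrt t)^2$. This proves the second.

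(a) Write $\ell=\log(p/s)\to\infty$, and let $J_0$ be the set of nulls. Theorem 1 gives $\|\beta\|_2^2\le\Lambda r_+^2$, so
$$\sum_j n\beta_j^2/\sigma_j^2\le(2\kappa+o(1))\,s\ell.\tag{6}$$
Fix a small $\eta>0$. For $\eta s\le k\le s\ell^2$, we have $t_k^2\sim2\ell$ uniformly, and we apply the second inequality in (5). For $k>s\ell^2$, we apply the first, noting that $s\ell=o(k)$. Together these give, uniformly over $k\in[\eta s,p]$,
$$\bar N_{J_0}(t_k)\le qk+\kappa s+o(k).$$

Consider the $O(\log p)$ distinct grid points $k_l=\min\{p,\eta s(1+\eta)^l\}$, $l\ge0$. By Lemma 1 and Chebyshev's inequality,
$$N_{J_0}(t_{k_l})\le(q+\eta)k_l+\kappa s\quad\text{for all }l,$$
except with probability $O(\Lambda/s+n^{-1/4}\log p)+o(1)=o(1)$. The first grid point that is at least $R$ is at most $(1+\eta)R+\eta s$. Hence, with probability tending to one,
$$V\le(q+\eta)\{(1+\eta)R+\eta s\}+\kappa s.$$
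Since $R\le V+s$, this implies $R\le C's$ for all small $\eta$, where $C'$ depends only on $q$ and $\kappa$. As $\eta$ is arbitrary, the first claim follows. The second follows on substituting $s=(1+o_P(1))(R-V)$.

(b) By (6), all but $o(s)$ modifiers have $|\mu_j|\ge(1+\eta/2)\sqrt{2\ell}$. Take $k=\lceil s/2\rceil$, so that $t_k\sim\sqrt{2\ell}$. By Lemma 1, $s-o_P(s)$ modifiers reach $t_k$. BH then reports all of them with probability tending to one, and (a) bounds the FDP.

(c) Fix $\eta\in(0,1)$, and put
$$\theta=(1+\eta)\sigma\sqrt{2\ell/n},\qquad k=\lfloor r_-^2/\theta^2\rfloor\sim\frac{\kappa s}{(1+\eta)^2}.$$
Use the fits (3) with $|J|=s+k$, and fix $S\subset J$ of size $k$. The vector $\theta\mathbf 1_S$ is invisible. We have $\sigma_j\to\sigma$ uniformly, both at $P^\circ$ and at the laws in (1), because $|\xi|\to\sigma$ and $|\Theta_j+\beta_j|\le\theta+r_+\to0$.

Let $k^*=\lfloor(1-\eta)|J|/(1-q)\rfloor$. Under $P^\circ$, Lemma 1 gives
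$$N_J(t_{k^*})=|J|-o_P(s),\qquad N_{J^c}(t_{k^*})=qk^*+o_P(s).$$
Their sum exceeds $k^*$ with probability tending to one. Thus, with probability tending to one, BH reports at least $(1-\eta)s$ members of $J\setminus S$ and at least $(1-\eta)(k+qk^*)$ other covariates.

By (1), the same holds along a sequence of laws in $\mathcal M(\rho)$ whose modifiers are exactly $J\setminus S$. Let $\eta$ tend to zero sufficiently slowly. The power tends to one, and $V/s\ge(q+\kappa)/(1-q)-o_P(1)$. Since $\mathrm{FDP}\ge V/(V+s)$, the bound in (a) is attained. ∎

### Theorem 3

The remaining proofs share one concentration bound.

**Lemma 2.** *Under A2, with probability at least $1-1/(np)$, every set $S$ satisfies $\|\Theta_n-\Theta-\beta\|_S\le\tau\sqrt{|S|}$.*

*Proof.* The seminorm $\|v\|_S$ is the supremum of $x^\top v$ over vectors $x$ supported on $S$ with $x^\top\Sigma x=1$. For such an $x$, let $X=x^\top W\xi$. Symmetrization gives
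$$\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh(2tX)\le\mathbb E\cosh(2tMx^\top W)\le e^{2t^2M^2}.$$
The sample mean of $X$ thus exceeds $\mathbb EX+\tau\sqrt k/2$ with probability at most $(10np^2)^{-k}$. There are at most $p^k$ sets of size $k$, and each corresponding unit sphere has a $1/2$-net of at most $5^k$ points. The total failure probability is at most $\sum_{k\ge1}(2np)^{-k}\le1/(np)$. ∎

When $\Sigma=I$, Theorem 1 and the event of Lemma 2 give
$$\sum_j\beta_j^2\le r_+^2,\qquad |\Theta_j|-|\beta_j|-2\tau\le y_j\le|\Theta_j|+|\beta_j|.\tag{7}$$

*Proof of Theorem 3.* (a) Under (7), the squares $y_j^2$ of the nulls sum to at most $r_+^2$. Each $J_k$ therefore contains at most $e_k$ nulls. In both branches of step 3, the expected FDP given the data is then at most $q$. This proves the FDR bound.

For the power, consider $\{j:y_j\ge\theta/2\}$. A modifier outside this set has $|\beta_j|>\theta/4$, so there are at most $16r_+^2/\theta^2=o(s)$ such modifiers. The set is thus some $J_k$ with $k\ge s-o(s)$, and $e_k\le4r_+^2/\theta^2=o(s)$. Eventually $e_k\le qk$, and the reported list contains $J_k$.

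(b) Let $J$ be the support of $\Theta^\circ$, and let $k=\min\{s,\lfloor r_-^2/\theta^2\rfloor\}$. For each $S\subseteq J$ of size $k$, the vector equal to $\Theta^\circ$ on $S$ and zero elsewhere is invisible. Under the corresponding laws, the nulls are $S\cup J^c$. For a reported list $\hat S$, inequality (1) gives
$$q+o(1)\ge\mathbb E_{P^\circ}\frac{|\hat S\cap S|+|\hat S\setminus J|}{|\hat S|\vee1}\ge\mathbb E_{P^\circ}\frac{|\hat S\cap S|}{|\hat S\cap J|\vee1}.$$
The average of the right side over $S$ is $(k/s)P^\circ(\hat S\cap J\ne\emptyset)$, which is at least $k/s$ times the power. Since $s/k\to\max(1,\gamma)$, the upper bound follows.

For attainment, apply (7) at $P^\circ$, where $\beta=0$. Then $J_d=J$, and $\theta-2\tau\le y_j\le\theta$ on $J$. Consequently,
$$\min(k,K_-)\le e_k\le\min(k,K_+),\qquad K_-=\Big\lfloor\frac{r_+^2}{\theta^2}\Big\rfloor,\quad K_+=\frac{r_+^2}{(\theta-2\tau)^2},$$
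and $s/K_\pm\to\gamma$. If $q\gamma>1$, the procedure eventually reports all of $J$.

Suppose instead that $q\gamma\le1$. Any $k$ with $e_k\le qk$ has $k\ge K_-/q\ge(1-o(1))s$. If there is no such $k$, the procedure reports $J$ with probability $qs/e_s\ge q\max(1,s/K_+)$. In either case, the conditional power is at least the stated bound, up to $o(1)$. ∎

### Theorem 4

*Proof.* Let $\theta'=\theta-2\tau$, and report covariate $j$ with probability $\min\{1,2(y_j/\theta')^2\}$. Under (7), a null is reported with probability at most $2\beta_j^2/\theta'^2$. For $u\ge0$,
$$1-\min(1,2u^2)\le2(1-u)_+^2,$$
so a modifier is missed with at most the same probability. The expected number of errors is at most $2r_+^2/\theta'^2+1/n$.

Conversely, use the fits (3) with $\theta/2$ in place of $\theta$ and with $|J|=\lfloor4r_-^2/\theta^2\rfloor$. For every $S\subseteq J$, the vector $\Theta^\circ-\theta\mathbf 1_S$ has norm $\theta\sqrt{|J|}/2\le r_-$ and is invisible. By (1), the worst-case risk is at least the average over $S$ of $\mathbb E_{P^\circ}|\hat S\triangle S|$, which is at least $|J|/2$. Both bounds are asymptotic to $2r^2/\theta^2$. ∎

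### Theorem 5

*Proof.* (a) Work on the event of Lemma 2, and let $S$ be the set of nulls in $J$. Theorem 1 gives $\|\beta\|_S\le r_+$, so $\|\Theta_n\|_S\le r_++\tau\sqrt{|J|}$. Hence $V(J)\le\hat V(J)$. Any set $S$ admitted in the definition of $\hat V(J)$ has $\|\Theta+\beta\|_S\le r_++2\tau\sqrt{|J|}$, which gives the second inequality.

(b) Let $S$ attain $\nu(J;\Theta^\circ,r_-)$, and put $v=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Theta_S^\circ$, with $v=0$ if $S$ is empty. Then $v_S=\Theta_S^\circ$ and
$$v^\top\Sigma^{-1}v=\|\Theta^\circ\|_S^2\le r_-^2,$$
so $v$ is invisible. Every law in $\mathcal M(\rho)$ with parameter $\Theta^\circ-v$ has $V(J)\ge|S|$, and hence $P(\tilde V<|S|)\le\alpha$. Apply (1) to the indicator of this event. ∎
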